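# Which Bounded Constraints Can Be Pushed into the Datalog Path Program?

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-mappability (PreM) lets a constraint such as **min** be moved from a final rule into recursion. Earlier work asks which programs admit a given constraint. We fix the program that adds nonnegative cost vectors along paths, and ask which constraints it admits. We consider all PreM constraints that select at most $k$ costs from the cost set of each node, and we show that each is governed by $k$ linear scores. For integer costs in $\{0,\dots,M\}^d$, a cost that survives all perturbations of its competitors of size $10\sqrt d\,(k^2M)^{2/3}$ is among the $k$ best for one of these scores, provided all these costs are that far from the boundary. Consequently, a Hausdorff-continuous query can be answered by such constraints, with error vanishing as $M$ grows, if and only if it is a function of $k$ linear minima. Unless it is a function of the convex hull, it needs $\Omega(M)$ tuples per node, even approximately. For real costs and Borel constraints, on almost every cost set, every survivor is among the $k$ best for one of $k$ fixed scores.

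**Keywords:** Datalog, Recursion, Aggregates, Pre-mappability, Path independence.

## 1 Introduction

Many Datalog systems now allow extrema in recursive rules, so that a shortest-path program can store one tuple per node. Zaniolo et al. (2017) gave this practice a semantic basis. They call a constraint $\gamma$ *pre-mappable* (PreM) to an immediate consequence operator $T$ when $\gamma(T(I))=\gamma(T(\gamma(I)))$ for every interpretation $I$. A terminating iteration that applies such a constraint at every step returns the same answer as the stratified program. They prove that extrema and comparisons are PreM under suitable monotonicity conditions, and they leave the search for general classes of PreM constraints open.

Their definition mentions no order on costs. It therefore allows the hope that other constraints, just as cheap as min, could be pushed into recursion and answer new queries. This paper asks whether they exist for the basic program that adds costs along paths. We allow vector costs and any rule for choosing among the costs at a node, provided that at most $k$ are kept.

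Such constraints can be quite unlike extrema. One may keep costs because of their parity, or because they are rationally independent of smaller ones. We prove that these differences are confined to fragile inputs. Every such constraint has $k$ hidden linear scores, and whatever it keeps robustly is among the $k$ best for one of them (Theorem 1). For continuous queries this gives an exact answer: $k$ tuples per node, however they are chosen, achieve what $k$ ordinary min constraints achieve and no more (Theorem 2). For Borel constraints on real costs, the robustness hypothesis can be replaced by the exclusion of a null set (Theorem 3).

Section 2 presents examples, and Section 3 derives the basic laws of PreM constraints. Section 4 proves the structure theorem for integer costs. Section 5 applies it to continuous queries, and Section 6 to real costs. Related work and conclusions follow in Sections 7 and 8.

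## 2 Extrema and Other Constraints on Path Costs

Costs range over a domain $D$, which is either $\mathbb N^d$ or $\mathbb R_+^d=[0,\infty)^d$.

**Example 1 (Costs of the paths from node a).**

```
path(Y, Dy) ← arc(a, Y, Dy).
path(Y, Dy) ← path(X, Dx), arc(X, Y, Dxy), Dy = Dx + Dxy.
```

We call this the *path program*. For $d=1$ it is the running example of Zaniolo et al. (2017). A constraint that is to be pushed into all additive programs must in particular be PreM to this one.

A unit vector $\nu$ defines the *score* $\nu\cdot x$, where smaller is better. Let $\prec_\nu$ order costs by this score, breaking ties lexicographically.

**Example 2 (Constraints built from scores).** At each node we may keep:

- the $\prec_\nu$-least cost, which for $d=1$ is min or max;
- the $k$ least costs for $\prec_\nu$;
- the least cost for each of $\prec_{\nu_1},\dots,\prec_{\nu_k}$;
- the least cost for every $\prec_\nu$, that is, the vertices of the convex hull.

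**Example 3 (Constraints that keep a cost in the middle).** For $D=\mathbb N$, keep the least even cost and the least odd cost. For $D=\mathbb R_+$, scan the costs in increasing order, keep each one that is not a rational affine combination of earlier ones, and stop when $k$ have been kept.

All these constraints are PreM, as we show next. The parity constraint, and the last constraint when $k\ge3$, can keep the median of an arbitrarily large set. So a theorem that reduces bounded constraints to scores needs some form of robustness or genericity.

## 3 Pre-Mappability and Survival

**Definition 1 (Constraints and width).** A *constraint* maps every finite $A\subseteq D$ to a subset $\gamma(A)\subseteq A$. It acts on an interpretation by being applied to the set of costs at each node. It is *PreM* if $\gamma(T(I))=\gamma(T(\gamma(I)))$ holds for the path program, for every finite `arc` relation and every finite interpretation $I$. Its *width* on $X\subseteq D$ is the supremum of $|\gamma(A)|$ over finite $A\subseteq X$.

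**Definition 2 (Survival and closure).** A cost $x$ *survives* a finite set $S$ if $x\in\gamma(S\cup\{x\})$. The *closure* of a finite set $A$ is $\operatorname{cl}(A)=\{y\in D:\gamma(A\cup\{y\})=\gamma(A)\}$.

**Proposition 1.** *A constraint is PreM if and only if, for all finite $A,B\subseteq D$ and all $w\in D$,*
$$\gamma((A+w)\cup B)=\gamma((\gamma(A)+w)\cup B).\tag{1}$$
*In that case:*

- **(H)** *If $x$ survives $S$, then it survives every subset of $S$.*
- **(O)** *If $\gamma(A)\subseteq B\subseteq A$, then $\gamma(B)=\gamma(A)$.*
- **(T)** *If $w\in D$ and $x+w$ survives $S+w$, then $x$ survives $S$.*
- **(C)** *We have $A\subseteq\operatorname{cl}(A)=\operatorname{cl}(\gamma(A))$, and $\operatorname{cl}$ is monotone. If $F\subseteq\operatorname{cl}(A)$ is finite, then $\gamma(A\cup F)=\gamma(A)$, and hence $\operatorname{cl}(A\cup F)=\operatorname{cl}(A)$.*

*Proof.* Let $I$ hold the costs $A$ at a node $u$. Take an arc of cost $w$ from $u$ to $v$, and arcs from `a` to $v$ with the costs in $B$. Then PreM at $v$ is (1). Conversely, the costs of any node in $T(I)$ consist of a fixed set and finitely many translates of cost sets of $I$. By (1) we may prune these sets one at a time.

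Taking $w=0$ gives $\gamma(A\cup B)=\gamma(\gamma(A)\cup B)$, and so $\gamma(\gamma(A))=\gamma(A)$. If $x\in B\subseteq A$ and $x\in\gamma(A)$, then $x\in\gamma(\gamma(B)\cup(A\setminus B))$, so $x\in\gamma(B)$. This is (H). For (O), we have $\gamma(A)=\gamma(A\cup B)=\gamma(\gamma(A)\cup B)=\gamma(B)$. Taking $B=\emptyset$ in (1) gives $\gamma(A+w)\subseteq\gamma(A)+w$, which implies (T).

For (C), the identity $\gamma(A\cup\{y\})=\gamma(\gamma(A)\cup\{y\})$ gives $\operatorname{cl}(A)=\operatorname{cl}(\gamma(A))$. If $y\in\operatorname{cl}(A)$ and $A\subseteq B$, then
$$\gamma(B\cup\{y\})=\gamma(\gamma(A\cup\{y\})\cup B)=\gamma(\gamma(A)\cup B)=\gamma(B).$$
So $\operatorname{cl}$ is monotone. The last claim follows by adding the points of $F$ one at a time. ∎

By (O), $\operatorname{cl}(A)$ consists of $A$ and the costs that do not survive $A$.

**Proposition 2.** *Let $\mathcal F$ be a family of pairs $(\nu,F)$ with $F\subseteq D$. Suppose that for every $w\in D$ it is closed under replacing $F$ by $F-w=\{x\in D:x+w\in F\}$. Then the constraint that keeps the $\prec_\nu$-least element of $A\cap F$, for every pair with $A\cap F\neq\emptyset$, is PreM.*

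*Proof.* The least element of $((A+w)\cup B)\cap F$ either lies in $B$, or is $w$ plus the least element of $A\cap(F-w)$, which is kept. So it does not change when $A$ is replaced by $\gamma(A)$. This proves (1). ∎

This covers Examples 2 and 3. Take for the sets $F$ the whole domain, the complements of sets of fewer than $k$ points, the two parity classes, or the complements of rational affine hulls of fewer than $k$ real numbers.

Write $X_M=\{0,\dots,M\}^d$. In the rest of this section, $\gamma$ is PreM and has width at most $k\geq1$ on $X$. Here either $X=X_M$ and $D=\mathbb N^d$, or $X=D=\mathbb R_+^d$.

**Proposition 3 (Progressions).** *If $P\subseteq X$ is a finite arithmetic progression, then $\gamma(P)$ lies among its first $k$ and last $k$ terms.*

*Proof.* Let $u\ne0$ be the step, and suppose that $z\in\gamma(P)$ and $z\pm ku\in P$. Put $p_i=k\max(-u,0)+iu$ for $0\le i\le k$, where the maximum is coordinatewise. Since $z\pm ku\ge0$, we have $0\le p_i\le z$, so $p_i\in X$. Translation by $z-p_i\in D$ maps $p_i$ to $z$ and maps $\{p_0,\dots,p_k\}$ into $P$. By (H) and (T), all $k+1$ points belong to $\gamma(\{p_0,\dots,p_k\})$. This contradicts the width. ∎

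Suppose next that $x$ survives wherever its competitors are placed within given regions. Then it survives all but $k-1$ of the regions taken together.

**Proposition 4 (Thickening).** *Let $x\in X$, and let $S_1,\dots,S_n\subseteq X$ be finite and nonempty. Suppose that $x$ survives $\{s_1,\dots,s_n\}$ for every choice of $s_j\in S_j$. Then there is a set $J$ of at most $k-1$ indices such that $x$ survives $\bigcup_{j\notin J}S_j$.*

*Proof.* Choose the $s_j$ so that the closure of $A=\{x,s_1,\dots,s_n\}$ is maximal under inclusion. Since $x\in\gamma(A)$, there is a set $J$ of at most $k-1$ indices with $\gamma(A)\subseteq\{x\}\cup\{s_j:j\in J\}$.

Let $j\notin J$ and $s\in S_j$, and let $A'$ be obtained by choosing $s$ in place of $s_j$. Then $A'\supseteq\gamma(A)$, so $\operatorname{cl}(A')\supseteq\operatorname{cl}(A)$ by (C). Maximality forces equality, so $s\in\operatorname{cl}(A)$.

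Thus $F=\bigcup_{j\notin J}S_j$ lies in $\operatorname{cl}(A)$. By (C), $x\in\gamma(A\cup F)$, and (H) completes the proof. ∎

## 4 Bounded Constraints on Integer Costs

Let $\gamma$ be PreM on $\mathbb N^d$, with width at most $k\ge1$ on $X_M$. Put
$$\rho=\sqrt d\,(k^2M)^{2/3},\qquad R=10\rho .$$
For fixed $k$ and $d$ we have $R=o(M)$. Call a point *inner* if it lies in $[R,M-R]^d$. We write $B(c,r)$ for a closed Euclidean ball. In this section, to survive a region means to survive the set of its integer points.

We first extract the scores from $\gamma$.

**Proposition 5 (Separation).** *There are unit vectors $\nu_1,\dots,\nu_k$ with the following property. If $x\in X_M$ and $c_1,\dots,c_k\in\mathbb R^d$ are inner, and $\nu_l\cdot c_l\le\nu_l\cdot x$ for every $l$, then $x$ does not survive $B(c_1,R)\cup\dots\cup B(c_k,R)$.*

*Proof.* Put $\delta=\sqrt8\,(k^2M)^{-1/3}$ and $\eta=\delta\sqrt d\,M$. Then
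$$\rho\delta^2/8=\sqrt d,\qquad k^2\eta=\sqrt8\,\rho,\qquad \rho\ge k.$$
Call a unit vector $\nu$ *active* if some integer point $z\in[2\rho,M]^d$ survives the ball $B(z+\rho\nu,\rho)$, and this ball lies in $[0,M]^d$. The point $z$ is on the boundary of this ball.

*Step 1: the active vectors form at most $k$ clusters.* Suppose that $\mu_0,\dots,\mu_k$ are active, with witnesses $z_0,\dots,z_k$, and have pairwise distances greater than $\delta$. Let $p_i$ be an integer point nearest to $(\rho,\dots,\rho)-\frac\rho2\mu_i$. Then $p_i\in[0,2\rho]^d$, so $p_i\le z_i$. For $j\ne i$,
$$|p_j-(p_i+\rho\mu_i)|\le\tfrac\rho2|\mu_i+\mu_j|+\sqrt d<\rho\sqrt{1-\delta^2/4}+\sqrt d\le\rho .$$
So the points are distinct, and all of them lie in $B(p_i+\rho\mu_i,\rho)$. Translation by $z_i-p_i\in\mathbb N^d$ carries this ball to the one that $z_i$ survives. By (H) and (T), each $p_i$ belongs to $\gamma(\{p_0,\dots,p_k\})$. This contradicts the width.

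Take a maximal family of active vectors with pairwise distances greater than $\delta$, and pad it with arbitrary unit vectors to obtain $\nu_1,\dots,\nu_k$. Every active vector is within $\delta$ of some $\nu_l$.

*Step 2: a convex body whose active minima lie near the $c_i$.* Let $x,c_1,\dots,c_k$ be as in the statement. For radii $r_1,\dots,r_k$, write
$$h_0(\nu)=\nu\cdot x,\qquad h_i(\nu)=\nu\cdot c_i-r_i\quad(1\le i\le k).$$
Choose $r_1,\dots,r_k\in(\eta,2k^2\eta]$ in turn, so that $|h_i(\nu_l)-h_j(\nu_l)|>\eta$ for all $l$ and all $1\le i<j\le k$. This is possible because each radius must avoid at most $k(k-1)$ intervals of length $2\eta$, and $2k(k-1)<2k^2-1$. All the radii are less than $6\rho$. Let
$$P=\operatorname{conv}\Big(\{x\}\cup\bigcup_i B(c_i,r_i)\Big).$$

Fix $l$. The hypothesis gives $h_l(\nu_l)<h_0(\nu_l)-\eta$. So the least of $h_0(\nu_l),\dots,h_k(\nu_l)$ has an index $i\ge1$, and it is below all the others by more than $\eta$. Replacing $\nu_l$ by a unit vector $\nu$ within distance $\delta$ changes each difference $h_i-h_j$ by at most $\delta\sqrt d\,M=\eta$. Hence $h_i(\nu)$ is still strictly the least, and $c_i-r_i\nu$ is the only minimizer of the score $\nu$ on $P$. In particular, every active score is minimized on $P$ only at a point of some $B(c_i,6\rho)$.

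*Step 3: locating the survivors.* Let $K=P+B(0,2\rho)$. Since $x$ and the $c_i$ are inner, $K\subseteq[2\rho,M]^d$. Put $G=\gamma(K\cap\mathbb Z^d)$. Let $z\in G$, let $y$ be the point of $P$ nearest to $z$, and let $s=|y-z|\le2\rho$.

If $s\le\rho$, then $K\supseteq B(z,\rho)$ contains an integer progression of $2k+1$ terms with middle term $z$. This contradicts (H) and Proposition 3. So $s>\rho$, and in particular $z\ne x$.

Put $\nu=(y-z)/s$. Then $B(z+\rho\nu,\rho)\subseteq B(y,s)\subseteq K$, so $\nu$ is active by (H). As $y$ is the nearest point of the convex set $P$ to $z$, it minimizes the score $\nu$ on $P$. By Step 2, $z\in B(c_i,8\rho)$ for some $i$.

Thus $G\subseteq\bigcup_iB(c_i,R)$ and $x\notin G$. Since $x\in K$, (O) gives $\gamma(G\cup\{x\})=G$. So $x$ does not survive $G$, and by (H) it does not survive the union of the balls. ∎

**Theorem 1.** *Let $\gamma$ be PreM on $\mathbb N^d$, with width at most $k\geq1$ on $X_M$, and let $R=10\sqrt d\,(k^2M)^{2/3}$. There are unit vectors $\nu_1,\dots,\nu_k$, depending only on $\gamma$, $k$ and $M$, for which the following holds.*

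*Let $x,a_1,\dots,a_n\in X_M$ be inner. Suppose that $x$ survives $\{a_1',\dots,a_n'\}$ for all integer points $a_j'$ with $|a_j'-a_j|\le R$. Then, for some $l$, at most $k-1$ indices $j$ satisfy $\nu_l\cdot a_j\le\nu_l\cdot x$.*

*Proof.* Take the vectors of Proposition 5. By Proposition 4, $x$ survives $\bigcup_{j\notin J}B(a_j,R)$ for some $J$ with $|J|\le k-1$. If the conclusion fails, then for every $l$ there is an index $j(l)\notin J$ with $\nu_l\cdot a_{j(l)}\le\nu_l\cdot x$. Taking $c_l=a_{j(l)}$ contradicts Proposition 5 and (H). ∎

The number $n$ of competitors is unrestricted, and neither $R$ nor the scores depend on it.

## 5 From Constraints to Continuous Queries

Suppose that a final rule computes some function of the set $A$ of path costs at a node. If $\gamma$ has been pushed into recursion, that rule sees only $\gamma(A)$. Every finite set of costs can occur, since the graph may have parallel arcs.

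**Definition 3 (Queries and error).** A *query* is a map $Q$ from the nonempty finite subsets of $[0,1]^d$ to a metric space. It is *continuous* if it is continuous for the Hausdorff distance. The *error* of a constraint $\gamma$ on $\mathbb N^d$ at precision $M$ is the largest distance between $Q(A/M)$ and $Q(B/M)$, over nonempty $A,B\subseteq X_M$ with $\gamma(A)=\gamma(B)$.

Error zero means that the answer can be recovered from $\gamma(A)$. If the error is $e$, then every final rule is wrong by at least $e/2$ on some input.

**Theorem 2.** *Let $Q$ be a continuous query and let $k\ge1$.*

**(a)** *Suppose that, for some unit vectors $\nu_1,\dots,\nu_k$, the value $Q(A)$ is determined by the $k$ numbers $\min_{x\in A}\nu_l\cdot x$. Then a PreM constraint of width at most $k$ has error zero at every precision. Otherwise there is $c>0$ such that, for all large $M$, every PreM constraint of width at most $k$ on $X_M$ has error at least $c$.*

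**(b)** *Suppose that $Q(A)$ is determined by $\operatorname{conv}(A)$. Then the PreM constraint that keeps the vertices has error zero at every precision. Otherwise there is $c>0$ such that, for all large $M$, every PreM constraint of width at most $cM$ on $X_M$ has error at least $c$.*

*Proof.* The positive claims follow from Example 2. For the others, suppose that no such $c$ exists. Then, along a sequence $M\to\infty$, there are PreM constraints $\gamma_M$ whose errors tend to zero. Their widths on $X_M$ are at most $k$ in case (a), and at most some $k_M\geq1$ with $k_M=o(M)$ in case (b).

Both cases use the following observation. Let $A\cup\{x\}\subseteq(0,1)^d$ and $\varepsilon>0$. Let $A_M$ be the set of points of $X_M$ within $\varepsilon M$ of $MA$, and let $x_M$ be an integer point nearest to $Mx$.

> (∗) If, for every small $\varepsilon$ and all large $M$ in the sequence, $x_M$ does not survive $A_M$ under $\gamma_M$, then $Q(A\cup\{x\})=Q(A)$.

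Indeed, (O) gives $\gamma_M(A_M\cup\{x_M\})=\gamma_M(A_M)$. So the distance between the answers on $(A_M\cup\{x_M\})/M$ and $A_M/M$ tends to zero. For large $M$, these sets are within Hausdorff distance $\varepsilon$ of $A\cup\{x\}$ and $A$ respectively. Letting $\varepsilon\to0$ proves (∗).

*(a)* Pass to a subsequence on which the vectors $\nu_l^M$ of Proposition 5 converge to unit vectors $\nu_l$. We claim that $Q(A\cup\{x\})=Q(A)$ whenever, for each $l$, some $a_l\in A$ satisfies $\nu_l\cdot a_l\le\nu_l\cdot x$.

Contracting towards the centre of the cube preserves these inequalities. So by continuity we may assume that all points lie in $(0,1)^d$. Put $c_l=M(a_l-\frac\varepsilon2\nu_l)$. For small $\varepsilon$ and large $M$, the points $x_M$ and $c_l$ are inner, $\nu_l^M\cdot c_l\le\nu_l^M\cdot x_M$, and $R\le\varepsilon M/2$. The integer points of the balls $B(c_l,R)$ then lie in $A_M$. Proposition 5, (H) and (∗) prove the claim.

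If $A$ and $B$ have the same $k$ minima, adding points one at a time now gives $Q(A)=Q(A\cup B)=Q(B)$. So $Q$ is determined by these minima, a contradiction.

*(b)* We claim that $Q(A\cup\{x\})=Q(A)$ whenever $x$ lies strictly between two points $a,b\in A$. By continuity we may assume that all points lie in $(0,1)^d$, and that $b-a$ is a positive multiple of an integer vector $u$.

Take the progression with step $u$ through $x_M$ whose ends are within $O(1)$ of $Ma$ and $Mb$. For large $M$ it lies in $X_M$. The set $E$ of its first $k_M$ and last $k_M$ terms lies in $A_M$ and omits $x_M$, because $k_M=o(M)$. By Proposition 3 and (O), $x_M$ does not survive $E$. Now (H) and (∗) prove the claim.

Any $x\in\operatorname{conv}(A)$ is reached from $A$ by repeatedly adding a point between two points already present. Performing these additions on $A$ and on $A\cup\{x\}$ gives the same set and changes neither answer. Hence $Q(A\cup\{x\})=Q(A)$. As in (a), it follows that $Q$ is determined by the convex hull, a contradiction. ∎

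For scalar costs there is thus a dichotomy. A continuous query either depends only on min and max, or forces every PreM constraint of small error to keep a constant fraction of all possible costs on some input.

There is also a gap for $d=2$. A convex polygon with vertices in $X_M$ has $O(M^{2/3})$ vertices (Jarník 1926). So a continuous query is either answered exactly with width $O(M^{2/3})$, or needs width $\Omega(M)$ for sufficiently small constant error.

**Example 4 (Balancing two costs).** Let $Q(A)=\min_{x\in A}\max(x_1,x_2)$. Adding the midpoint to $\{(0,1),(1,0)\}$ changes the answer, so the negative part of Theorem 2(b) applies. Such multi-criteria path problems have approximation schemes (Papadimitriou and Yannakakis 2000). No PreM constraint of sublinear width can take the place of those schemes.

## 6 Bounded Constraints on Real Costs

Some useful queries, such as the second smallest distinct cost, are not continuous. We now cover these as well. A constraint on $\mathbb R_+^d$ is *Borel* if, for every $n$, the set of tuples $(x,a_1,\dots,a_n)$ such that $x$ survives $\{a_1,\dots,a_n\}$ is Borel. This holds for any constraint computed by a terminating procedure with real arithmetic and comparisons.

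In this section, $\gamma$ is PreM on $\mathbb R_+^d$ and has width at most $k\ge1$. We first pass to the limit in Proposition 5.

**Proposition 6.** *There are unit vectors $\nu_1,\dots,\nu_k$ with the following property. Let $x\in(0,\infty)^d$, and let $B_1,\dots,B_k\subseteq(0,\infty)^d$ be open balls whose centres satisfy $\nu_l\cdot c_l<\nu_l\cdot x$. Then there is a finite subset of $\bigcup_lB_l$ that $x$ does not survive.*

*Proof.* For each positive integer $q$, the constraint $\gamma_q(A)=q^3\gamma(A/q^3)$ on $\mathbb N^d$ satisfies (1). Apply Proposition 5 to it with $M=q^4$, so that $R=o(q^3)$. Pass to a subsequence on which its vectors converge to $\nu_1,\dots,\nu_k$.

Given $x$ and the balls, put $x_q=\lfloor q^3x\rfloor$ and $w=x-x_q/q^3\ge0$. For large $q$ in the subsequence, Proposition 5 applies to $x_q$ and the centres $q^3c_l$. So, under $\gamma_q$, the point $x_q$ does not survive the set $S$ of integer points in $\bigcup_lB(q^3c_l,R)$. By (T), $x$ does not survive $S/q^3+w$ under $\gamma$. For large $q$ this set lies in $\bigcup_lB_l$. ∎

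**Proposition 7.** *Let $\gamma$ be Borel and let $S$ be finite. If $\operatorname{cl}(S)$ meets an open ball $B\subseteq\mathbb R_+^d$ in a set of positive measure, then $\operatorname{cl}(S)\cap B$ contains an open ball.*

*Proof.* Let $C=\operatorname{cl}(S)\cap B$, which is a Borel set, and let $V_z=\{v:z+v\in C,\ z-v\in C\}$. The measure of $V_z$ is the convolution $(1_C*1_C)(2z)$. This function is continuous and has positive integral, so it is positive on an open ball $B'$. By convexity, $B'\subseteq B$.

Fix $z\in B'$. Dilations act continuously on $L^1$. Hence, for a large integer $N$, some $v\neq0$ satisfies $(1-j/N)v\in V_z$ for all $0\le j<k$. The progression $\{z+jv/N:|j|\le N\}$ lies in $B$, and the set $E$ of its first $k$ and last $k$ terms lies in $C$. By Proposition 3 and (O), $z\in\operatorname{cl}(E)$. By (C), $\operatorname{cl}(E)\subseteq\operatorname{cl}(S\cup E)=\operatorname{cl}(S)$. ∎

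**Theorem 3.** *Let $\gamma$ be a Borel PreM constraint on $\mathbb R_+^d$ of width at most $k\ge1$. There are unit vectors $\nu_1,\dots,\nu_k$ such that, for every $n$ and Lebesgue-almost every $(x,a_1,\dots,a_n)$, the following holds. If $x$ survives $\{a_1,\dots,a_n\}$, then for some $l$ at most $k-1$ indices $j$ satisfy $\nu_l\cdot a_j\le\nu_l\cdot x$.*

*Proof.* Take the vectors of Proposition 6, and suppose that the statement fails for some $n$. Ties between scores, and zero coordinates, form a null set. By Fubini's theorem, there are $x\in(0,\infty)^d$ and a set $E\subseteq(0,\infty)^{dn}$ of positive measure such that, for all $(a_1,\dots,a_n)\in E$:

- $x$ survives $\{a_1,\dots,a_n\}$;
- for every $l$, at least $k$ indices $j$ satisfy $\nu_l\cdot a_j<\nu_l\cdot x$.

Put $m=2kn$, and let $(a_1,\dots,a_n)\in E$ be a Lebesgue density point of $E$. Take open balls $B_j\subseteq(0,\infty)^d$ of a common small radius around the $a_j$. We require that each inequality $\nu_l\cdot a_j<\nu_l\cdot x$ that holds at the centre persists on $B_j$. We also require that $E$ misses less than a fraction $1/(2m^n)$ of $B_1\times\dots\times B_n$.

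Let $S_j$ consist of $m$ uniform points of $B_j$, all drawn independently. By a union bound, $S_1\times\dots\times S_n\subseteq E$ with probability greater than $1/2$.

Draw one more uniform point $y\in B_j$. By symmetry among the $m+1$ points, $y$ survives $S_j$ with probability at most $k/(m+1)<1/(2n)$. If $\operatorname{cl}(S_j)\cap B_j$ is null, then $y$ survives almost surely. So that set is null with probability less than $1/(2n)$.

We can therefore fix the $S_j$ so that $S_1\times\dots\times S_n\subseteq E$ and every $\operatorname{cl}(S_j)\cap B_j$ has positive measure. By Proposition 4, $x$ survives $S=\bigcup_{j\notin J}S_j$ for some $J$ with $|J|\le k-1$.

For each $l$, choose $j\notin J$ with $\nu_l\cdot a_j<\nu_l\cdot x$. By Proposition 7, $\operatorname{cl}(S_j)\cap B_j$ contains an open ball, and this ball lies in $\operatorname{cl}(S)$. Proposition 6 then gives a finite $F\subseteq\operatorname{cl}(S)$ that $x$ does not survive. But (C) gives $\gamma(S\cup\{x\}\cup F)=\gamma(S\cup\{x\})\ni x$, which contradicts (H). ∎

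Both occurrences of $k$ are best possible. For $d=1$, the $k$-th smallest cost of a large set is not among the $k-1$ best for either score.

For $d\ge2$, consider the constraint that keeps the minima of $k$ distinct scores. If $\nu$ is one of them and $\mu\ne\nu$ is a unit vector, then points near $x+t(\nu-\mu)$, for small $t>0$, are worse than $x$ for $\nu$ and better for $\mu$. Placing $k$ such points for each $\mu$ in a finite list shows that the list in Theorem 3 cannot omit $\nu$.

The path costs of a graph satisfy linear relations, so they need not be generic even when the arc costs are. Theorem 3 still applies, with a larger rank.

**Corollary 1.** *Let $\gamma$ and $\nu_1,\dots,\nu_k$ be as in Theorem 3, and fix a finite acyclic graph. For almost every assignment of arc costs, each cost kept at a node at the fixpoint is among the $2^{k^2}$ best path costs to that node for one of the scores $\nu_l$.*

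*Proof.* By PreM and induction on the number of rounds, the fixpoint holds $\gamma(A)$ at a node $v$, where $A$ is the set of costs of the paths from `a` to $v$.

Identify these paths with their incidence vectors. Each uses exactly one arc leaving `a`, so affinely independent paths are linearly independent. For such a family, the linear map from arc costs to path costs is onto, and the preimage of a null set is null. Hence, for almost every assignment, the conclusion of Theorem 3 holds for every affinely independent family of paths to $v$.

Suppose that the cost of a path $\pi$ is kept and that, for each $l$, at least $2^{k^2}$ other paths are at least as good for $\nu_l$. A set of 0/1 vectors of affine dimension $r$ has at most $2^r$ elements. So, for each $l$, the differences between these paths and $\pi$ span a space of dimension at least $k^2$. We can then choose greedily $k$ such paths for each $l$, with all $k^2$ differences linearly independent. By (H), the cost of $\pi$ survives their costs. This contradicts Theorem 3 for that family. ∎

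An exponential rank is unavoidable. Take the last constraint of Example 3, with $k\ge3$, and a chain of $k-2$ diamonds from `a` to $v$. Its $2^{k-2}$ path costs lie in the rational affine hull of $k-1$ of them. Add a longer direct arc, and many direct arcs that are longer still. For almost every such assignment, the first direct arc is kept. It has rank $2^{k-2}+1$ from below and arbitrarily large rank from above.

## 7 Related Work

PreM and its sufficient conditions are due to Zaniolo et al. (2017). Condie et al. (2018) and Das and Zaniolo (2019) develop its verification and its use in parallel evaluation. Wang et al. (2022) synthesize rewritings of recursive queries, and Hanisch and Krötzsch (2026) compute pre-mappable filters systematically. These works establish the correctness of particular rewritings. We know of no earlier result that limits what all PreM constraints of a given width can do.

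Aggregates over lattices and semirings (Ross and Sagiv 1992; Abo Khamis et al. 2022) may store values that are not costs of paths. Our lower bounds concern constraints, which select among the derived tuples, and do not extend to those frameworks.

Equation (1) with $w=0$ is the path independence of Plott (1973). Properties (H), (O) and (C) are standard in that theory, which Koshevoy (1999) connected with convex geometries. Aizerman and Malishevski (1981) showed that a path-independent choice with nonempty values on a finite set is a union of optima of total orders. The number of orders can grow with the set even at bounded width (Doğan et al. 2021), and the orders need not respect addition.

A constraint that always keeps exactly one cost is the minimum of a translation-invariant total order. On integer vectors such orders are lexicographic in linear forms (Robbiano 1985). Our theorems extend the linearity of the leading score to every width. Salo (2022) studies invariant convex geometries on groups, with a midpoint condition related to Proposition 3, for use in symbolic dynamics.

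Proposition 4 is a colourful Carathéodory argument in the tradition of Bárány (1982). Closely related colourful theorems for closure systems of bounded rank appear in Pohoata et al. (2025) and Cho et al. (2026). The symmetry argument in Theorem 3 is the sampling lemma of Gärtner and Welzl (2001), and the convolution step in Proposition 7 is the usual proof of Steinhaus's theorem.

## 8 Conclusion

Zaniolo et al. (2017) explained PreM by monotonicity with respect to a given cost order. For the path program, we have shown that bounded width forces such orders to exist, in the form of $k$ linear scores that account for all robust survivors. For continuous queries, a compiler that can push $k$ minima gains nothing from any other PreM constraint of width $k$.

Our results concern additive costs and constraints that depend only on the cost set of a node. They bound what such a constraint keeps, but do not describe its behaviour on exceptional inputs. We do not know whether the exponent $2/3$ in Theorem 1 is optimal. It is also open whether a similar theorem holds for noncommutative cost updates, such as discounting.
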